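\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{{\bf R}}
\newcommand{\E}{{\bf E}}
\newcommand{\one}{{\bf 1}}
\newenvironment{pf}[1][Proof]{\par\medskip\noindent(#1)\par}{\par\hfill(Q.E.D.)\par\medskip}

\title{Learning coefficients of deep linear networks\\ by Gram--Schmidt orthogonalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent
{\bf Abstract} :

Aoyagi determined the learning coefficient $\lambda$ and its order $\theta$ for linear neural networks of any depth, and applied the result to three-layer networks with ReLU units. The proof rests on a recursive sequence of blow-ups.

We give a short elementary proof of both formulas, for every depth, all widths and every rank of the true map. One Gram--Schmidt factorization per layer turns the zeta function, up to bounded factors, into a finite sum of products of simple fractions, from which $\lambda$ and $\theta$ are read off together. We then derive the ReLU formula under explicit hypotheses, and the reduction for the Softmax function.

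\section{Introduction}

In Bayesian learning with a singular model, the learning coefficient takes over the role of half the number of parameters. Deep linear networks are among the few models for which it is known exactly.

The formula for these networks is Theorem~4 of \cite{Ao25}. It is deduced there from the main theorem of \cite{Ao24}, which contains the difficulty and which also supplies the values in the ReLU formula of \cite{Ao25}. We prove the formula, with and without biases, and use no result of either paper.

The idea is to follow the sizes $e^{-x_1},\dots,e^{-x_n}$ of the Gram--Schmidt pivots of a partial product as the layers are multiplied in. If the longest remaining column is always taken first, the off-diagonal entries range over a box, and integrating them out is immediate. Counting the pivots above a given size in each layer gives a Young diagram, and the remaining integral assigns a quadratic cost to each diagram. The least cost gives $\lambda$, and the longest chain of diagrams of least cost gives $\theta$. No blow-up, eigenvalue density or special function is needed.

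\section{Bayesian learning theory}

Let the input $x$ have a density $q(x)$ with finite second moments. Let the output be $h(x,w)$ plus standard Gaussian noise, where $w\in\R^d$. If the data come from a parameter $w^*$, the average error function is
$$K(w)=\frac12\int\|h(x,w)-h(x,w^*)\|^2q(x)\,dx .$$
The set of optimal parameters is $W_0=\{w: K(w)=0\}$, and any of its points can serve as $w^*$.

For analytic $K$, the learning coefficient $\lambda(w^*)$ and its order $\theta(w^*)$ are usually defined through a resolution of singularities over a small neighborhood of $w^*$. In each chart, $K$ becomes $\prod u_j^{2k_j}$ and the prior measure becomes $\prod|u_j|^{h_j}du$, up to positive factors. Then $\lambda(w^*)$ is the least ratio $(h_j+1)/2k_j$, and $\theta(w^*)$ is the largest number of times it occurs in one chart. The pair $(\lambda,\theta)$ of the model is that of the most singular optimal parameter: first $\lambda(w^*)$ is minimized, and then $\theta(w^*)$ is maximized. For $N$ samples it contributes $\lambda\log N-(\theta-1)\log\log N$ to the free energy \cite{Wa}.

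For a product of two matrices, the pair was found by Aoyagi and Watanabe \cite{AW}, and for longer products by Aoyagi \cite{Ao24}. Pepin Lehalleur and Rim\'anyi \cite{PR} computed the codimension of $W_0$ by a quadratic integer program, and used Aoyagi's formula to identify it with $2\lambda$. The minimization in our Lemma~\ref{lem:min} is their program. Treisman \cite{Tr} avoided blow-ups by using arcs and singular values. He obtains $\lambda$ and $\theta$ for two factors and $\lambda$ for three, and leaves the remaining cases of that approach open. He also reports an independent computation for two factors by means of an order polytope.

Two works on Gaussian matrices are close to ours. Yang and Belfiore \cite{YB} found the small-ball exponent of a product of complex Gaussian matrices by conditioning on one layer at a time. We follow that plan, but need estimates up to constant factors, since estimates of exponents cannot detect $\theta$. Tian \cite{Ti} obtained sharp asymptotics at every depth for a zero true map and a Gaussian prior, including a constant term in the free energy. That conclusion is finer than our Theorem~\ref{thm:zero}. We have consulted only an excerpt of \cite{Ti}, so we make no detailed comparison with its proofs.

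Our tools are classical: Bartlett's decomposition \cite{Mu}, column pivoting \cite{BG}, and the subdivision of an order cone by linear extensions \cite{St}. The contribution of this paper is the one-layer estimate of Lemma~\ref{lem:layer} and the short route through it.

\section{Log canonical threshold}

We write $f\asymp g$ if $c^{-1}g\le f\le cg$ for a constant $c>0$; both sides may be infinite. All matrix norms are Frobenius norms. A \emph{Gaussian matrix} has independent standard normal entries.

We use the standard description of the pair by integrals \cite{Wa,Lin}. Let $K\ge0$ and $g$ be analytic near $w^*$ and not identically zero, let $K(w^*)=0$, and take the weight $\varphi=|g|$. For every sufficiently small neighborhood $\Omega$ of $w^*$, the pair $(\lambda,\theta)$ at $w^*$ satisfies
\begin{align}
\int_\Omega K^{-z}\varphi\,dw&\asymp(\lambda-z)^{-\theta} &&(0\le z<\lambda),\label{eq:zeta}\\
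\int_\Omega e^{-tK}\varphi\,dw&\asymp t^{-\lambda}(\log t)^{\theta-1} &&(t\to\infty).\label{eq:laplace}
\end{align}
In particular, $\lambda$ is the real log canonical threshold of $K$. Either relation determines the pair. We take \eqref{eq:laplace} as the definition when $K$ is not analytic, and assign $(0,1)$ to $K\equiv0$. The weight is $1$ unless another is mentioned.

\begin{lemma}\label{lem:sum}
The pair is unchanged by an analytic change of coordinates, by a positive continuous factor in the weight, and by replacing $K$ with $K'\asymp K$. If $K_1,\dots,K_k$ depend on disjoint sets of variables and have pairs $(\lambda_i,\theta_i)$ for weights $\varphi_i$, then $\sum K_i$, with weight $\prod\varphi_i$, has the pair
$$\Big(\sum_i\lambda_i,\ \sum_i(\theta_i-1)+1\Big).$$
\end{lemma}

\begin{pf}
The first statement is immediate from \eqref{eq:laplace}. In the second, the integral \eqref{eq:laplace} factors.
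\end{pf}

This sum rule is well known \cite{Wa,Lin}. It is also Theorem~5 of \cite{Ao25}.

\begin{lemma}\label{lem:hom}
Let $\Omega$ be a bounded neighborhood of $0\in\R^d$. Let $f:\R^d\to[0,\infty]$ be measurable, with $f(\tau w)=\tau^\delta f(w)$ for $\tau>0$. Then
$$\int_\Omega f\,dw\asymp\int_{\R^d}f\,e^{-\|w\|^2/2}dw,$$
uniformly in $f$ as long as $\delta$ stays bounded.
\end{lemma}

\begin{pf}
Place $\Omega$ between two balls and use polar coordinates. With $p=d+\delta$, the radial integrals $\int_0^R\tau^{p-1}d\tau$ and $\int_0^\infty\tau^{p-1}e^{-\tau^2/2}d\tau$ are both $\asymp1/p$ if $p>0$, and both infinite otherwise.
\end{pf}

\section{Multilayer networks with linear units}

For $s=1,\dots,L$, let $F^{(s)}(x)=A^{(s)}x+B^{(s)}$, where $A^{(s)}$ has size $H^{(s)}\times H^{(s+1)}$. The parameter $w$ consists of all the $A^{(s)}$ and $B^{(s)}$, and the network is
$$h(x,w)=F^{(1)}\circ\cdots\circ F^{(L)}(x)=Px+b,\qquad P=A^{(1)}\cdots A^{(L)}.$$
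A star marks a value at $w^*$. Let $r$ be the rank of $P^*$, and put $M^{(s)}=H^{(s)}-r$.

\begin{definition}[{\cite[Definition 4]{Ao25}}]\label{def:formula}
Let ${\cal M}\subset\{1,\dots,L+1\}$ be the set, with $\ell+1\ge2$ elements, such that
$${\cal M}=\{s: M^{(s)}\le\eta\},\qquad\eta=\frac1\ell\sum_{s\in\cal M}M^{(s)}.$$
Put $M=\lceil\eta\rceil$ and $a=\ell\eta-\ell(M-1)$, so that $1\le a\le\ell$. Define
\begin{gather*}
\gamma=\frac12\Big(aM^2+(\ell-a)(M-1)^2-\sum_{s\in\cal M}(M^{(s)})^2\Big),\\
\lambda(H^{(1)},\dots,H^{(L+1)},r)=\frac{r(H^{(1)}+H^{(L+1)})-r^2}{2}+\frac\gamma2,\\
\theta(H^{(1)},\dots,H^{(L+1)},r)=a(\ell-a)+1 .
\end{gather*}
\end{definition}

This agrees with the expression in \cite{Ao25}, because $aM^2+(\ell-a)(M-1)^2=Ma+(M-1)\ell\eta$.

From now on, $n$ is the smallest of the $M^{(s)}$, and $(m_L,\dots,m_1,n)$ is a cyclic shift of $(M^{(1)},\dots,M^{(L+1)})$. The conditions on $\cal M$ say that $\eta\ge\min m_s$ and
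\begin{equation}\label{eq:level}
\sum_{s=1}^L(\eta-m_s)_+=n,\qquad\text{where } t_+=\max\{t,0\}.
\end{equation}
Exactly one $\eta$ satisfies this, so $\cal M$ exists and is unique.

\begin{theorem}\label{thm:main}
The learning coefficient of the network and its order are
$$\lambda=\frac{H^{(1)}}2+\lambda(H^{(1)},\dots,H^{(L+1)},r),\qquad\theta=\theta(H^{(1)},\dots,H^{(L+1)},r).$$
More precisely:
\begin{itemize}
\item[{\rm(i)}] There are points $w^*\in W_0$ at which every $A^{*(s)}$ has rank $r$, and the pair at each of them is $(\lambda,\theta)$.
\item[{\rm(ii)}] At every $w^*\in W_0$ we have $\lambda(w^*)\ge\lambda$, and $\theta(w^*)\le\theta$ in case of equality.
\end{itemize}
Hence $\int e^{-tK}\varphi\,dw\asymp t^{-\lambda}(\log t)^{\theta-1}$ for every continuous prior $\varphi$ of compact support that is positive at a point as in {\rm(i)}. The same statements hold for $\|P-P^*\|^2$, that is, without biases, if the term $H^{(1)}/2$ is omitted.
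\end{theorem}

\begin{remark}\rm
The formula of \cite{Ao25} must be read in this way, as a statement about the most singular point of $W_0$; see also \cite[Appendix I]{Lau}. For example, let $L=2$, let all widths be $2$, and take $A^{*(1)}=I$, $A^{*(2)}=0$. The entries of $P$ and $b$ are then six independent coordinates, so $\lambda(w^*)=3$, whereas $\lambda=5/2$.
\end{remark}

We begin with the effect of one layer, assuming $n\ge1$. For $x\in[0,\infty)^n$ put
$$D_x={\rm diag}(e^{-x_1},\dots,e^{-x_n}),\qquad N_x(u)={\rm Card}\{j:x_j\le u\}.$$
Let $\Delta=\{x:0\le x_1\le\dots\le x_n\}$. Inequalities between vectors are componentwise.

\begin{lemma}\label{lem:layer}
Let $G$ be an $m\times n$ Gaussian matrix with $m\ge n$. Let $\Gamma$ be an independent random matrix with $m$ columns, whose law is invariant under right multiplication by orthogonal matrices. Let $\Gamma'$ consist of the first $n$ columns of $\Gamma$. Then for $x\in\Delta$,
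$$\E\|\Gamma GD_x\|^{-z}\asymp\int_{y\in\Delta,\ y\ge x}\E\|\Gamma'D_y\|^{-z}\,
\exp\Big(-\int_0^\infty(N_x-N_y)(m-N_y)\,du\Big)\,dy .$$
The constants depend only on $m$, $n$ and an upper bound for $z\ge0$.
\end{lemma}

\begin{pf}
Gram--Schmidt orthogonalization gives $G=Q\binom T0$, with $Q$ orthogonal and $T$ an $n\times n$ upper triangular matrix with positive diagonal. The entries of $T$ are independent, $t_{jj}^2$ is chi-square with $m-j+1$ degrees of freedom, and $t_{jk}$ is standard normal for $j<k$ (Bartlett's decomposition, \cite[Theorem 3.2.14]{Mu}). So $T$ has density proportional to $e^{-\|T\|^2/2}\prod_jt_{jj}^{m-j}$. Put $f(S)=\E\|\Gamma'S\|^{-z}$. By the invariance of $\Gamma$, the conditional expectation of $\|\Gamma GD_x\|^{-z}$ given $G$ is $f(TD_x)$.

Call an upper triangular matrix $S$ \emph{pivoted} if
$$s_{11}\ge\dots\ge s_{nn}>0\qquad\text{and}\qquad|s_{jk}|\le s_{jj}\quad(j<k).$$
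Any $n$ independent columns can be ordered so that their triangular factor is pivoted: at each step, take the column farthest from the span of those already taken. Permuting the columns of $GD_x$ permutes $x$ and leaves $G$ Gaussian. Therefore
\begin{equation}\label{eq:sandwich}
J(x)\le\E\|\Gamma GD_x\|^{-z}\le\sum_{x'}J(x'),\qquad
J(x')=\E\big[f(TD_{x'})\,\one[TD_{x'}\text{ is pivoted}]\big],
\end{equation}
where $x'$ runs over the $n!$ rearrangements of $x$.

Apart from the factor $e^{-\|T\|^2/2}$, the integrand of $J(x')$ is homogeneous in $T$. By Lemma~\ref{lem:hom} we may replace that factor by the condition that all entries of $T$ lie in $[-1,1]$. Substitute $t_{jj}=e^{-(y_j-x'_j)}$. The domain of integration becomes
$$y\in\Delta,\qquad y\ge x',\qquad|t_{jk}|\le e^{-(y_j-x'_k)_+}\quad(j<k).$$
On this domain $TD_{x'}=D_yU$, where $U$ is upper triangular with unit diagonal and entries in $[-1,1]$. Both $U$ and $U^{-1}$ are bounded, so $f(TD_{x'})\asymp f(D_y)$. Integrating out the $t_{jk}$ with $j<k$ gives
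$$J(x')\asymp\int_{y\in\Delta,\ y\ge x'}f(D_y)\,e^{-\Phi}\,dy,\qquad
\Phi=\sum_{k=1}^n\Big((m-k+1)(y_k-x'_k)+\sum_{j<k}(y_j-x'_k)_+\Big).$$

Write $(y_j-x'_k)_+=\int_0^\infty\one[x'_k\le u<y_j]\,du$ for $j\le k$, and fix $u$. The $k$th summand of $\Phi$ contributes only if $x'_k\le u<y_k$. There are $N_x(u)-N_y(u)$ such $k$, and each contributes
$$(m-k+1)+(k-1-N_y(u))=m-N_y(u).$$
Thus $\Phi=\int_0^\infty(N_x-N_y)(m-N_y)\,du$ for every rearrangement $x'$. Finally, $y\in\Delta$ and $y\ge x'$ imply $y_j\ge\max\{x'_1,\dots,x'_j\}\ge x_j$. So the domain is largest for $x'=x$, and \eqref{eq:sandwich} proves the lemma.
\end{pf}

\begin{definition}
A \emph{diagram} is an integer vector $\rho$ with $n\ge\rho_1\ge\dots\ge\rho_L\ge0$. With $\rho_0=n$, its \emph{cost} is
$$c(\rho)=\sum_{s=1}^L(\rho_{s-1}-\rho_s)(m_s-\rho_s).$$
A \emph{minimizer} is a diagram of least cost among those with $\rho_L=0$.
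\end{definition}

Since $m_s\ge n$, every diagram other than $(n,\dots,n)$ has positive cost.

\begin{lemma}\label{lem:min}
The minimizers have cost $\gamma$. The longest chain of minimizers, in the componentwise order, has $a(\ell-a)+1$ members.
\end{lemma}

\begin{pf}
Put $e_s=\rho_{s-1}-\rho_s$ and $v_s=m_s+e_s$. Diagrams with $\rho_L=0$ correspond to integers $e_s\ge0$ with sum $n$. Since $\rho_s=\sum_{t>s}e_t$,
$$2c(\rho)=2\sum_se_sm_s-\Big(n^2-\sum_se_s^2\Big)=\sum_sv_s^2-\sum_sm_s^2-n^2 .$$
As $\sum v_s$ is fixed, we may equally minimize $\sum_s(v_s-M)(v_s-M+1)$, and we do this term by term.

If $m_s>\eta$, then $v_s\ge m_s\ge M$, and the term is least exactly when $v_s=m_s$. For the other $\ell$ indices, the term is nonnegative and vanishes exactly when $v_s\in\{M-1,M\}$. By \eqref{eq:level}, these values satisfy $\sum e_s=n$ exactly when $a$ of the $\ell$ indices have $v_s=M$. Every such choice also satisfies $e_s\ge0$: either $a=\ell$ and $v_s=M\ge m_s$, or $a<\ell$ and $m_s\le\eta<M$. So these choices are the minimizers, and their cost is $\gamma$.

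Number the $\ell$ indices $1,\dots,\ell$ in increasing order, and let $i_1<\dots<i_a$ be those with $v_s=M$. Up to a term independent of the choice, $\rho_s$ counts the chosen layers beyond $s$. Hence $\rho\le\rho'$ if and only if $i_k\le i'_k$ for all $k$. The sum $\sum i_k$ increases strictly along a chain, and its extreme values differ by $a(\ell-a)$. Moving one index by one step at a time, from $\{1,\dots,a\}$ to $\{\ell-a+1,\dots,\ell\}$, gives a chain that attains this bound.
\end{pf}

\begin{theorem}\label{thm:zero}
Let $C_s$ be a variable matrix of size $M^{(s)}\times M^{(s+1)}$. The pair of $\|C_1\cdots C_L\|^2$ at the origin is $(\gamma/2,\ a(\ell-a)+1)$.
\end{theorem}

\begin{pf}
If $n=0$, the function is zero. There is then a single diagram, of cost $0$, so the stated pair is $(0,1)$ by Lemma~\ref{lem:min}.

Let $n\ge1$. By \eqref{eq:zeta} and Lemma~\ref{lem:hom}, it suffices to show, for independent Gaussian matrices $C_s$, that
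\begin{equation}\label{eq:goal}
\E\|C_1\cdots C_L\|^{-z}\asymp(\gamma-z)^{-a(\ell-a)-1}\qquad(0\le z<\gamma).
\end{equation}
With one more independent Gaussian matrix $C_{L+1}$, of size $M^{(L+1)}\times M^{(1)}$, we have
$$\E\exp\big(-t^2\|C_1\cdots C_L\|^2/2\big)=\E\exp\big(it\,{\rm tr}(C_1\cdots C_LC_{L+1})\big).$$
The trace is cyclic, so the law of $\|C_1\cdots C_L\|$ is unchanged by a cyclic shift of the widths. (Such symmetries are well known; see \cite{IK}.) We may therefore replace the product by $OG_L\cdots G_1$. Here $G_s$ is Gaussian of size $m_s\times m_{s-1}$ with $m_0=n$, the matrix $O$ is uniformly distributed on the orthogonal group, and all factors are independent.

Starting from $x^{(0)}=0$, apply Lemma~\ref{lem:layer} for $s=1,\dots,L$ in turn. At step $s$, take $\Gamma=OG_L\cdots G_{s+1}$ and let $G$ be the first $n$ columns of $G_s$. After the last step there remains $\|D_{x^{(L)}}\|^{-z}\asymp\exp(zx^{(L)}_1)$. Put $\rho_s(u)=N_{x^{(s)}}(u)$. Then $\rho(u)$ is a diagram and $x_1^{(L)}=\int_0^\infty\one[\rho_L(u)=0]\,du$, so
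$$\E\|C_1\cdots C_L\|^{-z}\asymp\int\exp\Big(-\int_0^\infty\big(c(\rho(u))-z\,\one[\rho_L(u)=0]\big)\,du\Big)\,dx^{(1)}\cdots dx^{(L)}.$$
The outer integral is over $x^{(1)}\le\dots\le x^{(L)}$ in $\Delta$.

Outside a null set, the $nL$ numbers $x^{(s)}_j$ are positive and distinct. As $u$ increases, $\rho(u)$ then grows by one unit at a time along a maximal chain of diagrams
$$(0,\dots,0)=\rho^0<\rho^1<\dots<\rho^{nL}=(n,\dots,n).$$
For each maximal chain, the lengths of the $u$-intervals spent at $\rho^0,\dots,\rho^{nL-1}$ range freely over $(0,\infty)$. They determine the $x^{(s)}_j$ as partial sums, with Jacobian $1$. Integrating over these lengths gives
\begin{equation}\label{eq:chains}
\E\|C_1\cdots C_L\|^{-z}\asymp\sum_{\text{maximal chains}}\ \prod_{k=0}^{nL-1}\frac1{c(\rho^k)-z\,\one[\rho^k_L=0]}\qquad(0\le z<\gamma).
\end{equation}
A minimizer contributes the factor $(\gamma-z)^{-1}$, and every other factor is $\asymp1$. Any chain of minimizers extends to a maximal chain of diagrams. So Lemma~\ref{lem:min} gives \eqref{eq:goal}.
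\end{pf}

It remains to split off the rank of $P^*$. This is done by block elimination, as is usual for these models \cite{AW,Ao24,Tr}.

\begin{pf}[Proof of Theorem~\ref{thm:main}]
Since $q$ is a density, $K$ is a positive definite quadratic form in $(P-P^*,b-b^*)$. Hence $K\asymp\|P-P^*\|^2+\|b-b^*\|^2$. The vector $b-B^{(1)}$ does not involve $B^{(1)}$, so we may use $b-b^*$ as a coordinate in place of $B^{(1)}$.

Fix any $w^*\in W_0$. Choose $r$ input vectors whose images form a basis of ${\rm im}\,P^*$, and choose a complement $Z$ of ${\rm im}\,P^*$. In each layer, take the images of these $r$ vectors under the linear maps at $w^*$, followed by a basis of the preimage of $Z$. This is a basis of the layer, and in these bases
$$A^{*(s)}=\begin{pmatrix}I_r&0\\0&C_s^*\end{pmatrix},\qquad P^*=\begin{pmatrix}I_r&0\\0&0\end{pmatrix}.$$
All $A^{*(s)}$ have rank $r$ exactly when all $C_s^*$ vanish. Replacing each $C_s^*$ by $0$ and adjusting $B^{*(1)}$ produces such a point of $W_0$.

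Near $w^*$, with $R_{L+1}=0$, write
$$A^{(s)}\begin{pmatrix}I&0\\R_{s+1}&I\end{pmatrix}=\begin{pmatrix}I&0\\R_s&I\end{pmatrix}\begin{pmatrix}X_s&Y_s\\0&C_s\end{pmatrix}\qquad(s=L,\dots,1).$$
Each $X_s$ is close to $I_r$, so these equations determine $X_s,Y_s,R_s,C_s$ successively and analytically. They also express the $A^{(s)}$ in terms of these matrices. We thus have analytic coordinates, with $C_s=C_s^*$ at $w^*$. The product telescopes:
$$P-P^*=\begin{pmatrix}I&0\\R_1&I\end{pmatrix}\begin{pmatrix}X-I&Y\\R_1&C_1\cdots C_L\end{pmatrix}.$$
Here $X=X_1\cdots X_L$, and $Y$ is $X_1\cdots X_{L-1}Y_L$ plus terms free of $X_L$ and $Y_L$. So $X,Y$ can replace $X_L,Y_L$ as coordinates, and
$$K\asymp\|b-b^*\|^2+\|X-I\|^2+\|Y\|^2+\|R_1\|^2+\|C_1\cdots C_L\|^2 .$$
The first four terms consist of the squares of $H^{(1)}+r(H^{(1)}+H^{(L+1)})-r^2$ coordinates, and each square has the pair $(1/2,1)$. If all $C_s^*$ vanish, Theorem~\ref{thm:zero} and Lemma~\ref{lem:sum} give (i).

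In general, a bounded neighborhood of $(C_1^*,\dots,C_L^*)$ lies in a ball about the origin. By scaling, the integral of $\exp(-t\|C_1\cdots C_L\|^2)$ has the same order over all such balls. So the integral \eqref{eq:laplace} at $w^*$ is $O(t^{-\lambda}(\log t)^{\theta-1})$, which is (ii).

The statement about $\varphi$ follows by covering its support with finitely many small neighborhoods. Without biases, the term $\|b-b^*\|^2$ is absent.
\end{pf}

\begin{example}\rm
Let $L=4$, let all widths be $2$, and let $r=0$. Then $\ell=4$, $M=3$, $a=2$ and $\gamma=3$. The six minimizers correspond to the two-element subsets of $\{1,2,3,4\}$. A longest chain is $12<13<14<24<34$, so $\theta=5$.
\end{example}

\section{Three-layer networks with ReLU units}

Write $\tilde x=\binom x1$ and
$$h(x,w)=A^{(1)}(A^{(2)}x+B^{(2)})_+=\sum_{j=1}^{H^{(2)}}u_j\,(v_j\tilde x)_+ ,$$
where $u_j$ is the $j$th column of $A^{(1)}$ and $v_j$ is the $j$th row of $(A^{(2)},B^{(2)})$. The \emph{active set} of unit $j$ is $\{x:v_j\tilde x>0\}$, taken up to $q$-null sets.

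Set aside the units whose active set at $w^*$ is empty. Divide the others into $k$ groups according to their active sets at $w^*$, and let $\chi_1,\dots,\chi_k$ be the indicators of these sets. Let group $i$ have $H^{(2)}_i$ units and be connected to ${H'}^{(1)}_i$ outputs; this number is $H^{(1)}$ if no output has been removed. Collect the outgoing weights of the group in $U_i$ and its incoming weights in $V_i$, and put $r_i={\rm rank}\,U_i^*V_i^*$.

The argument of \cite{Ao25} divides the input space into regions and treats these regions as fixed. The error function obtained in this way is
$$K_0(w)=\frac12\int\Big\|\sum_{i=1}^k\chi_i(x)\,(U_iV_i-U_i^*V_i^*)\,\tilde x\Big\|^2q(x)\,dx,$$
where removed outputs are filled in by zeros. The next theorem gives the formula of \cite[Theorem~6]{Ao25}. Its hypotheses are not stated there, and Example~\ref{ex:relu} shows that $K$ cannot always be replaced by $K_0$.

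\begin{theorem}\label{thm:relu}
Assume that $\chi_1,\dots,\chi_k$ are linearly independent in $L^2(q)$.
\begin{itemize}
\item[{\rm(i)}] The pair of $K_0$ at its most singular zeros is
\begin{align*}
\lambda&=\sum_{i=1}^k\lambda({H'}^{(1)}_i,H^{(2)}_i,H^{(3)}+1,r_i),\\
\theta&=\sum_{i=1}^k\big(\theta({H'}^{(1)}_i,H^{(2)}_i,H^{(3)}+1,r_i)-1\big)+1 .
\end{align*}
It is attained at $w^*$ if ${\rm rank}\,U_i^*={\rm rank}\,V_i^*=r_i$ for all $i$.
\item[{\rm(ii)}] Suppose that each hidden unit $j$ either keeps its active set for all $w$ near $w^*$, or forms a group by itself and has $u_j^*\ne0$. Then $K\asymp K_0$ near $w^*$.
\end{itemize}
\end{theorem}

\begin{pf}
(i) $K_0$ is a nonnegative quadratic form in the matrices $E_i=U_iV_i-U_i^*V_i^*$. Suppose the form vanishes. On any region of positive probability where all $\chi_i$ are constant, the affine map $\sum\chi_iE_i\tilde x$ vanishes on a set of positive Lebesgue measure, so $\sum\chi_iE_i=0$ there. Linear independence gives $E_i=0$ for all $i$. Hence $K_0\asymp\sum\|E_i\|^2$. Now apply Theorem~\ref{thm:main}, with $L=2$ and without biases, to each term, and use Lemma~\ref{lem:sum}.

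(ii) Only units of the second kind distinguish $K$ from $K_0$. Such a unit does so only on the set $S_j$ where its activity at $w$ differs from that at $w^*$, and the discrepancy there has norm $\|u_jv_j\tilde x\|$. Near $w^*$ the vectors $u_j$ and $u_j^*$ have positive inner product, while $(v_j\tilde x)(v_j^*\tilde x)\le0$ on $S_j$. Therefore, on $S_j$,
$$\|u_jv_j\tilde x\|\le\|(u_jv_j-u_j^*v_j^*)\tilde x\|\le{\rm const}\cdot K_0(w)^{1/2}\,\|\tilde x\| .$$
Since $v_j^*\ne0$, dominated convergence gives $\int_{S_j}\|\tilde x\|^2q\,dx\to0$ as $w\to w^*$. By the triangle inequality in $L^2(q)$, we get $K^{1/2}=(1+o(1))K_0^{1/2}$.
\end{pf}

\begin{example}\label{ex:relu}\rm
Let $x$ be uniform on $[-1,1]$. Take one output and two hidden units, each equal to $\frac12x_+$ at $w^*$, with $u_j^*=\frac12$ and $v_j^*=(1,0)$. There is one group, the rank condition in (i) holds, and the formula gives $\lambda(1,2,2,1)=1$.

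Near $w^*$ we can write $h=\alpha_1(x-c_1)_++\alpha_2(x-c_2)_+$. The functions
$$\alpha=\alpha_1+\alpha_2,\qquad c=(\alpha_1c_1+\alpha_2c_2)/\alpha,\qquad\delta=c_1-c_2$$
form part of a coordinate system. The function $h-\alpha(x-c)_+$ is a tent with base $|\delta|$ and height $\alpha_1\alpha_2|\delta|/\alpha$, so its squared norm is $\asymp|\delta|^3$. The squared norm of $\alpha(x-c)_+-x_+$ is $\asymp(\alpha-1)^2+c^2$, both on $[-1,1]$ and on $[\frac12,1]$, where the tent vanishes. Hence
$$K\asymp(\alpha-1)^2+c^2+|\delta|^3,$$
and the learning coefficient of $K$ at $w^*$ is $4/3$.
\end{example}

\section{Softmax function}

For $y\in\R^H$, let $\sigma_j(y)=e^{y_j}/\sum_ie^{y_i}$. The following is Theorem~7 of \cite{Ao25}.

\begin{theorem}
Let $y(w)$ be analytic near $w^*$, and put $y^*=y(w^*)$. The functions $\sigma_j(y)-\sigma_j(y^*)$, $1\le j\le H$, generate the same ideal of analytic germs at $w^*$ as the functions $(y_j-y_1)-(y_j^*-y_1^*)$, $2\le j\le H$. The two sums of squares have the same pair at $w^*$.
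\end{theorem}

\begin{pf}
The vector $\sigma$ is an analytic function of the differences $y_j-y_1$, and conversely $y_j-y_1=\log(\sigma_j/\sigma_1)$. For any analytic map $\Psi$ and $p$ near $p^*$,
$$\Psi(p)-\Psi(p^*)=\Big(\int_0^1\Psi'(p^*+t(p-p^*))\,dt\Big)(p-p^*).$$
So each family is a combination of the other with analytic coefficients. In particular the two sums of squares are comparable, and Lemma~\ref{lem:sum} applies.
\end{pf}

\section{Conclusion}

Aoyagi's formulas for deep linear networks follow from one estimate for a single layer, the minimization of a sum of squares of integers, and block elimination. The argument is the same at every depth.

Formula \eqref{eq:chains} also explains the order. There are $\binom\ell a$ diagrams of least cost, but two of them contribute poles to the same term only when one contains the other. So $\theta$ is the number of members of a longest chain, $a(\ell-a)+1$.

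For ReLU units, the formula carries over under the hypotheses of Theorem~\ref{thm:relu}. When several units share a boundary inside the support of the input, the motion of their boundaries can produce other exponents, as in Example~\ref{ex:relu}. We have not determined these in general.

\end{document}
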